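# Feature Selection in Linear Bandits with Arbitrary Action Sets Has an Additive Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feature selection in stochastic linear bandits: the mean reward is linear in at least one of $M$ given feature maps of dimension $d$. With no bound on the number of actions, the best known worst-case regret is $\widetilde O(d\sqrt{MT})$, which is $\sqrt M$ times the regret with a known map. We ask whether the two costs have to multiply. For fixed, i.i.d., or any other obliviously chosen contexts they do not: the minimax regret is $\widetilde\Theta(d\sqrt T+\sqrt{MdT})$. Selecting among $d$ unrelated maps is therefore free up to logarithmic factors. For maps of unequal dimensions, we characterize the achievable regret trade-offs up to logarithmic factors. The algorithm also tolerates unknown misspecification. Finally, we show that $\Omega(d\sqrt{MT})$ regret is unavoidable when contexts may depend on past rewards.

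## 1. Introduction

In a stochastic linear bandit, the mean reward of an action is a linear function of its $d$-dimensional feature vector. With arbitrary action sets, the minimax regret over $T$ rounds is $\widetilde\Theta(d\sqrt T)$ (Abbasi-Yadkori et al., 2011; Lattimore & Szepesvári, 2020). This presumes that the agent knows the right features.

Moradipari et al. (2022) studied *feature selection*, in which the agent has $M$ candidate maps and knows only that one is correct. Their algorithm FS-SCB lets all models share a regression oracle, and has regret $\widetilde O(\sqrt{KdT\log M})$ with $K$ actions. When $K$ is exponentially large or infinite, what remains is the baseline they discuss: concatenate the maps and run a sparse linear bandit algorithm, for regret $\widetilde O(d\sqrt{MT})$.

Some polynomial dependence on $M$ is then necessary, since $M$ one-dimensional maps can encode an $M$-armed bandit. The factor $d$ is necessary even when $M=1$. We ask whether their *product* is necessary. In other words, must the agent pay for learning each model in order to rule it out?

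It need not. At accuracy $\varepsilon$, learning a model takes about $d^2/\varepsilon^2$ samples. Checking whether a model hides an action that a given predictor undervalues takes only about $d/\varepsilon^2$. A failed check exposes an error of the predictor. If the predictor is shared, this can happen only $\widetilde O(d)$ times in total, whichever models cause it. This suggests that $M+d$ checks suffice, for regret $\sqrt{d(d+M)T}$.

We prove this rate for every context sequence fixed in advance. The main difficulty is that action sets change, so an informative action may never be available again. Our algorithm therefore checks policies over blocks of rounds, and constructs these blocks online. Our results are statistical: unlike FS-SCB, the algorithm enumerates a net of each model and takes time exponential in the dimension.

## 2. Problem Formulation

This section defines the setting, the guarantees we seek, and the regression oracle.

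### 2.1. Feature Selection Setting

Each context $x$ has a nonempty compact action set $\mathcal A(x)$. In round $t\in[T]$, the agent sees $x_t$, plays $a_t\in\mathcal A(x_t)$, and observes $y_t=f^*(x_t,a_t)+\eta_t$. For any function $f$, we write $f_t(a)=f(x_t,a)$. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big(\max_a f^*_t(a)-f^*_t(a_t)\Big).$$
The agent knows $T$ and maps $\phi^j(x,a)\in\mathbb R^{d_j}$, $j\in[M]$, that are continuous in $a$. No relation between the maps is assumed.

**Assumption 2.1.** We have $\|\phi^j\|\le1$ and $|f^*|\le1$. Given the past and $a_t$, the noise $\eta_t$ has a zero-mean 1-sub-Gaussian law that depends only on $(t,x_t,a_t)$.

For a known $S\ge1$, let $\Theta_j=\{\theta:\|\theta\|\le S,\ \sup_{x,a}|\langle\phi^j(x,a),\theta\rangle|\le1\}$. Model $j$ is *$\zeta$-accurate* if $\|f^*-\langle\phi^j,\theta\rangle\|_\infty\le\zeta$ for some $\theta\in\Theta_j$. It is *true* if it is $0$-accurate.

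Contexts are *oblivious* if $x_1,\dots,x_T$ is fixed in advance and unknown to the agent. By conditioning, this covers i.i.d. contexts. They are *adaptive* if $x_t$ may depend on earlier actions and rewards.

Throughout, $\iota=C_0\log(3SMT)$ for a sufficiently large absolute constant $C_0$. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\iota$.

### 2.2. Regret Profiles

We seek regret $\widetilde O(r_j\sqrt T)$ whenever model $j$ is true. Call the profile $r=(r_1,\dots,r_M)$ *feasible* if
$$r_j\ge d_j\qquad\text{and}\qquad r_j\ge\sum_{l=1}^M\frac{d_l}{r_l}\qquad\text{for all }j\in[M].\tag{1}$$
For example, $r_j=\max\{d_j,\Lambda\}$ is feasible both for $\Lambda=M$ and for $\Lambda=(\sum_ld_l)^{1/2}$.

### 2.3. Regression Oracle

Let $\mathcal F_j$ consist of the functions $\langle\phi^j,\theta\rangle$ with $\theta$ in a $1/T$-net of $\Theta_j$, chosen so that $|\mathcal F_j|\le(3ST)^{d_j}$. We call these functions *hypotheses*. On the disjoint union of the $\mathcal F_j$, define
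$$P_t(f)\propto\frac1{M|\mathcal F_j|}\exp\Big(-\frac14\sum_{s<t}(y_s-f_s(a_s))^2\Big),\qquad f\in\mathcal F_j.$$
The algorithm runs in *phases*. If a phase begins in round $t$, the oracle returns the pointwise lower median $g(x,a)$ of $f(x,a)$ under $f\sim P_t$. This predictor stays fixed for the whole phase.

## 3. Feature Selection Algorithm

We call our algorithm FS-Probe. By default it plays the greedy action $b_t\in\arg\max_ag_t(a)$. Occasionally it *probes* a hypothesis $f$ by playing $a^f_t\in\arg\max_af_t(a)$. Ties are broken by a fixed rule. Given a feasible $r$, its parameters are
$$\varepsilon_j=\frac{\iota^3r_j}{\sqrt T},\quad D_j=16\iota d_j,\quad B_j=\frac{1600\iota^3D_j}{\varepsilon_j},\quad N_j=\frac{\iota r_j^2}{d_j},\quad\beta_j=\frac{\iota^2N_j}{D_j}.$$
Model $j$ is *active* in phase $m$ if $\varepsilon_j\le1$ and $m\le N_j$.

**Claims.** Let $\mathrm{gap}_t(a)=g_t(b_t)-g_t(a)$ and $A_t(f)=\max_af_t(a)-g_t(b_t)$. For $f\in\mathcal F_j$, define its *claim* and its sampling factor by
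$$c_t(f)=A_t(f)\,\mathbf 1\{A_t(f)\ge\varepsilon_j\},\qquad v_t(f)=\frac{c_t(f)}{c_t(f)+\mathrm{gap}_t(a_t^f)},$$
with $v_t(f)=0$ if $c_t(f)=0$. Then $v_t(f)\in[0,1]$, and
$$v_t(f)\,(f_t-g_t)(a_t^f)=c_t(f),\qquad v_t(f)\,\mathrm{gap}_t(a^f_t)\le c_t(f),\qquad\varepsilon_jv_t(f)\le c_t(f).\tag{2}$$

**Blocks and batches.** A *block* $u$ of model $j$ is an interval of rounds with an owner $f_u\in\mathcal F_j$. It *closes* once the owner's claims in it reach $B_j$, unless it is *dropped* first. Claims are at most $2$, so they total at most $2B_j$ in any block.

Each hypothesis has a weight $w(f)$, which doubles when one of its blocks closes. The blocks of model $j$ are grouped into *batches*, and $W_j$ denotes the total weight of $\mathcal F_j$ at the start of the current batch.

When $u$ opens, it receives a *mass* $p_u=w(f_u)/W_j$, a fresh uniform variable $U_u\in(0,1)$, and a *load*
$$\xi_u=\min\Big\{1,\frac{q_jp_u}{U_u}\Big\}\,\mathbf 1\Big\{\frac{q_jp_u}{U_u}\ge\frac1{D_j}\Big\},\qquad q_j=\frac{1+k_j}{N_j}.$$
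Here $k_j$ counts the alarms raised so far by model $j$ (step 2 below). The block also receives an empty list of residuals, called its *stream*.

**Scores.** For a closed block $u$ of model $j$ and any function $f$, let
$$e_u(f)=\frac1{B_j}\sum_{t\in u}v_t(f_u)\,(f_t-g_t)(a_t^{f_u}).$$
By (2), $e_u(f_u)\ge1$. The *score* of $f\in\mathcal F_j$ is $\sum_up_u\min\{1,e_u(f)^2\}$, summed over all blocks of model $j$ closed so far.

> **Algorithm 1: FS-Probe**
>
> Set $w(f)=1/|\mathcal F_j|$ for $f\in\mathcal F_j$, set all $k_j=0$, and start phase 1.
>
> *To start a phase:* obtain $g$ from the oracle, create an empty *greedy stream*, and start a batch for each active model.
>
> *To start a batch for model $j$:* record $W_j$, and open a block for every $f\in\mathcal F_j$ whose score is at most $\beta_j$.
>
> **For** $t=1,\dots,T$:
>
> 1. Observe $x_t$ and toss a fair coin.
>    - On heads, play $b_t$ and append $y_t-g_t(a_t)$ to the greedy stream.
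>    - On tails, if the open blocks have total load at most $\iota^2$, select at most one of them, choosing $u$ with probability $\xi_uv_t(f_u)/\iota^2$. Play $a_t^{f_u}$ and append $y_t-g_t(a_t)$ to the stream of $u$. This is a *probe round*.
>    - In all remaining cases, play $b_t$.
> 2. If the stream just extended has $n$ entries whose sum exceeds $2\sqrt{\iota n}$ in absolute value, raise an *alarm*. Increase $k_j$ by one if that stream belongs to model $j$. Drop all open blocks and start the next phase.
> 3. If there was no alarm, do the following for each active model $j$. Close the blocks whose claims have reached $B_j$, and double their owners' weights. If now $\sum_{f\in\mathcal F_j}w(f)\ge2W_j$, drop the open blocks of model $j$ and start a new batch. Otherwise, open a new block for each owner whose block just closed.

**Remark 3.1 (Role of the scores).** A high score means that, were $f$ the truth, its model would probably have raised more alarms than it did. The algorithm then stops probing $f$, even if no observation contradicts it. This inference needs to hold only for one fixed hypothesis, so it avoids a union bound over $\mathcal F_j$.

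### 3.1. Regret Analysis of FS-Probe

We give the bounds and an outline of the argument. Appendix A contains the complete proofs.

**Theorem 3.2.** *Let Assumption 2.1 hold, let the contexts be oblivious, and let $r$ be feasible. If model $i$ is true, then FS-Probe satisfies*
$$\mathcal R(T)=O\big(\iota^4r_i\sqrt T\big).$$
*In particular, the profiles in Section 2.2 give*
$$\mathcal R(T)=\widetilde O\Big(d_i\sqrt T+\min\Big\{M,\sqrt{\textstyle\sum_jd_j}\Big\}\sqrt T\Big),$$
*which is $\widetilde O(\sqrt{d(d+M)T})$ when all dimensions equal $d$.*

**Theorem 3.3.** *Let Assumption 2.1 hold, let the contexts be oblivious, and let all dimensions equal $d$. Run FS-Probe on copies $l=0,\dots,\lceil\log_2T\rceil$ of each map, giving copy $l$ the value $r=2^l\sqrt{2d(d+M)}$. If some model is $\zeta$-accurate, with $\zeta$ unknown, then*
$$\mathcal R(T)=O\Big(\iota^4\big(\sqrt{d(d+M)T}+\zeta\sqrt d\,T\big)\Big).$$

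***Proof Sketch.*** In the lemmas below, model $i$ is $\zeta$-accurate with $\zeta\le r_i/\sqrt{d_iT}$. We fix $f^\circ\in\mathcal F_i$ with
$$\|f^\circ-f^*\|_\infty\le\zeta_\circ:=\zeta+1/T\le2r_i/\sqrt{d_iT}.$$
We also assume $\varepsilon_i\le1$, since otherwise $\mathcal R(T)\le2T\le2\iota^3r_i\sqrt T$.

**Step 1.** Every alarm exposes an error of the shared oracle, so alarms are rare.

**Lemma 3.4.** *With probability at least $1-3/T$, the number of phases is at most $\iota(d_i+\zeta_\circ^2T)/5\le N_i$.*

**Step 2.** No model can keep closing blocks, yet $f^\circ$ is never excluded by its score. Together these facts limit the total claim of $f^\circ$.

**Lemma 3.5.** *For every model $j$, the following hold surely. Its closed blocks have total mass at most $\beta_jD_j/2=\iota^2N_j/2$. It has at most $\iota^2N_j$ batches. The blocks opened in one batch have total mass less than $3$, and those open in one round have total mass less than $2$.*

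**Lemma 3.6.** *With probability at least $1-1/T$, the score of $f^\circ$ never exceeds $\beta_i$.*

**Step 3.** Each model costs one check, plus one more for each alarm it raises.

**Lemma 3.7.** *With $k_j$ denoting the final alarm counts,*
$$\mathbb E\sum_{\text{probe rounds }t}\big[\mathrm{gap}_t(a_t)+(g_t-f^*_t)(a_t)\big]\le O\Big(1+\iota^2\sqrt T\sum_j\frac{d_j}{r_j}\,\mathbb E[1+k_j]\Big).$$

Appendix A.5 combines these lemmas with (1).

### 3.2. Related Work (Upper Bounds)

To our knowledge, the best earlier bound for arbitrary maps and action sets is $\widetilde O(d\sqrt{MT})$. Moradipari et al. (2022) derive it from the sparse algorithm of Abbasi-Yadkori et al. (2012). Black-box combiners (Agarwal et al., 2017; Pacchiano et al., 2020) do not improve it. The combiner of Cutkosky et al. (2020) also accepts a target profile, under a condition like (1) with $d_l^2$ in place of $d_l$ in the sum.

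With $K$ actions, running SupLinUCB (Chu et al., 2011) on the concatenated map gives $\sqrt{MdT}\,\mathrm{polylog}(KT)$. Our gain therefore concerns very large or infinite action sets. Kassraie et al. (2023) obtain logarithmic dependence on $M$, but their bound has a $T^{3/4}$ term and depends on the smallest eigenvalue of an exploratory design. The term $\zeta\sqrt d\,T$ in Theorem 3.3 matches the one known for a single map (Lattimore et al., 2020).

The closest earlier idea is that estimating the norm of a parameter on a Euclidean ball is cheaper than learning it. Cutkosky et al. (2022) use norm estimation to test hints. Maiti et al. (2026) use it to speed up best-arm identification on a union of orthogonal balls. Both rely on that particular geometry, whereas here the models may overlap arbitrarily and the action sets may change.

Several ingredients are borrowed:

- The shared oracle follows Moradipari et al. (2022).
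- The factor $v_t$ is a form of inverse-gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020).
- Raising the weights of optimistic hypotheses is in the spirit of Awerbuch et al. (1996) and Zhang (2022).
- The loads use precision sampling (Andoni et al., 2011).
- Lemma C.1 is the linear eluder bound of Russo & Van Roy (2013).

## 4. Lower Bounds

We now show that neither condition (1) nor obliviousness can be removed. Both results use $S=1$ and standard Gaussian noise, and are proved in Appendix B.

### 4.1. Oblivious and Adaptive Contexts

**Theorem 4.1.** *Let $T\ge\max_jd_j^2$ and $0<r_j\le\sqrt T/32$. Suppose that, for every $j$, an algorithm has regret at most $r_j\sqrt T$ on all single-context instances in which model $j$ is true. Then $30r$ is feasible.*

Thus (1) describes the achievable profiles up to logarithmic factors. For equal dimensions and a constant profile, it requires $30r\ge\max\{d,\sqrt{Md}\}$. Hence, for $T\ge d(d+M)$, the minimax regret with oblivious contexts is
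$$\widetilde\Theta\big(d\sqrt T+\sqrt{MdT}\big).$$

**Theorem 4.2.** *Let $d\ge2$ and $T\ge Md^2$. There are $M$ maps of dimension $d$ and an adaptive context rule such that every algorithm has regret at least $d\sqrt{MT}/512$ for some true model and parameter.*

The concatenation baseline is therefore optimal for adaptive contexts, up to logarithmic factors.

### 4.2. Related Work (Lower Bounds)

Theorem 4.1 adapts the argument of Lattimore (2015) for multi-armed bandits; see also Zhu & Nowak (2022). The usual sparse lower bound (Lattimore & Szepesvári, 2020, Theorem 24.3) would suggest $d\sqrt{MT}$ for fixed action sets. It does not apply here because it uses exponentially many supports, while feature selection has only $M$. In Theorem 4.2, the device of choosing features orthogonal to the current estimate follows Lattimore (2023) and Jin (2026), who study a single known map.

## 5. Conclusions

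With arbitrary action sets, not knowing the feature map adds $\sqrt{MdT}$ to the regret for oblivious contexts, and multiplies the regret by $\sqrt M$ for adaptive ones. We have not optimized the logarithmic factors. It remains open whether the additive rate can be attained efficiently, and whether it extends to rewards that combine several of the maps.

## A. Proofs of Section 3

We first set up two tools.

**Virtual runs.** The *virtual run* of a phase continues that phase to round $T$, ignoring alarms and using fresh randomness and noise. The actual phase is the part of this run up to the first alarm. By Assumption 2.1, generating the phases this way gives the correct law.

Let $\mathcal G_m$ be the $\sigma$-field generated by the first $m$ virtual runs. The contexts are oblivious, and step 3 of the algorithm uses no rewards or loads. Hence, given $\mathcal G_{m-1}$, the blocks of virtual run $m$ are deterministic, as are their masses and the values $e_u(f)$.

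**Noise.** Let $\mathcal E$ be the event that, for every stream of the actual run and every $n$ up to its length, the noise in its first $n$ entries sums to at most $\sqrt{\iota n}$ in absolute value. Number the nonempty streams by the time of their first entry. The stream that receives round $t$ is chosen before $\eta_t$ is drawn. The sub-Gaussian martingale bound and a union bound therefore give
$$\mathbb P(\mathcal E^c)\le2T^2e^{-\iota/2}\le1/T.$$

### A.1. Proof of Lemma 3.4

Call a phase *informative* if $\sum_t(g_t-f^*_t)(a_t)^2>\iota$, summed over its rounds. On $\mathcal E$, a stream that raises an alarm with $n$ entries has $|\sum(f^*_t-g_t)(a_t)|>\sqrt{\iota n}$. By Cauchy–Schwarz, its phase is informative.

Let $\Delta_t(f)=(f_t-f^*_t)(a_t)$, and define
$$L_t(f)=\exp\sum_{s\le t}\Big(\tfrac12\Delta_s(f)\eta_s-\tfrac14\Delta_s(f)^2\Big),\qquad Z_t=\sum_fP_1(f)L_t(f).$$
Then $P_{t+1}(f)=P_1(f)L_t(f)/Z_t$. Moreover, $L_t(f)\exp(\frac18\sum_{s\le t}\Delta_s(f)^2)$ is a supermartingale.

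Consider phase $m$, with first round $t_0$ and last round $\tau_m$. Condition on $\mathcal G_{m-1}$ and on all of the algorithm's randomness in virtual run $m$. The actions of that run are then fixed, and $\tau_m$ is a stopping time for the noise.

Let $t_1$ be the first round for which $Q:=\sum_{t=t_0}^{t_1}\Delta_t(g)^2>\iota$. The phase is informative exactly when $t_1$ exists and $\tau_m\ge t_1$. If $t_1$ exists, put
$$X(f)=\sum_{t=t_0}^{t_1}\Delta_t(g)^2\,\mathbf 1\{|\Delta_t(f)|\ge|\Delta_t(g)|\}\in[0,Q].$$
Because $g$ is a pointwise median, the $P_{t_0}$-mean of $X$ is at least $Q/2$. Thus $P_{t_0}(X\ge Q/4)\ge1/3$, and these hypotheses satisfy $\sum_{t=t_0}^{t_1}\Delta_t(f)^2\ge\iota/4$. Optional stopping, applied to each $f$, bounds the conditional expectation as
$$\mathbb E\big[Z_{\tau_m}\mathbf 1\{\tau_m\ge t_1\}\big]\le\big(\tfrac23+\tfrac13e^{-\iota/32}\big)Z_{t_0-1}\le\tfrac34Z_{t_0-1}.$$
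Let $I_m$ be the event that the first $m$ phases exist and are informative. Iterating gives $\mathbb E[Z_{\tau_m}\mathbf 1_{I_m}]\le(3/4)^m$.

Next, apply Ville's inequality to the supermartingale $\exp\sum_{s\le t}(-\frac12\Delta_s(f^\circ)\eta_s-\frac18\Delta_s(f^\circ)^2)$. With probability at least $1-1/T$, for all $t$,
$$Z_t\ge P_1(f^\circ)L_t(f^\circ)\ge z:=\frac{e^{-\zeta_\circ^2T}}{MT(3ST)^{d_i}}.$$
For $m_0=\lceil\log_{4/3}(T/z)\rceil$, Markov's inequality now gives $\mathbb P(I_{m_0})\le2/T$. On $\mathcal E\setminus I_{m_0}$ there are at most $m_0\le\iota(d_i+\zeta_\circ^2T)/5$ phases. This is at most $N_i$, because $d_i\le r_i^2/d_i$ and $\zeta_\circ^2T\le4r_i^2/d_i$. ∎

### A.2. Proof of Lemma 3.5

A model with $\varepsilon_j>1$ has no blocks. Assume $\varepsilon_j\le1$ and omit the index $j$.

If the blocks closed so far in a batch have mass $c$, the total weight is $(1+c)W$. At the start of any round of the batch, $c<1$, so the open blocks have mass at most $1+c<2$. Applying this to the last round shows that the whole batch has mass less than $3$.

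Order all closed blocks by closing time. The owner of each block $u$ had score at most $\beta$ when its batch began. Since $\beta\ge\iota^2/16\ge3$,
$$\sum_{u'<u}p_{u'}\min\{1,e_{u'}(f_u)^2\}\le\beta+3\le2\beta.\tag{3}$$

For the analysis only, mark each closed block independently with probability $p_u/(4\beta)$. Call a marked block $u$ *good* if $\sum_{u'<u,\ u'\text{ marked}}\min\{1,e_{u'}(f_u)^2\}<1$. By (3) and Markov's inequality, a marked block is good with probability at least $1/2$. The expected number of good blocks is therefore at least $\sum_up_u/(8\beta)$.

Write $f_u=\langle\phi,\theta_u\rangle$, and define vectors in $\mathbb R^{d+1}$ by
$$\vartheta_u=\frac{(\theta_u,-1)}{\sqrt{S^2+1}},\qquad z_u=\frac{\sqrt{S^2+1}}B\sum_{t\in u}v_t(f_u)\big(\phi(x_t,a^{f_u}_t),\,g_t(a^{f_u}_t)\big).$$
Then $\|\vartheta_u\|\le1$, $\|z_u\|\le2ST$, and $\langle\vartheta_u,z_{u'}\rangle=e_{u'}(f_u)$. For a good block, no term of its defining sum is truncated. So the good blocks satisfy the hypotheses of Lemma C.1, and there are at most $\iota d$ of them. Hence $\sum_up_u\le8\iota d\beta=\beta D/2$.

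Finally, each batch either has closed mass at least $1$ or is the last batch of its phase. The model is active in at most $N$ phases, so it has at most $\iota^2N/2+N\le\iota^2N$ batches. ∎

### A.3. Proof of Lemma 3.6

Parameters without an index refer to model $i$. For a closed block $u$ of this model, let $s_u=\min\{1,e_u(f^\circ)^2\}$, and call $u$ *visible* if $s_u\ge1/D$. By Lemma 3.5, the other blocks contribute at most $\beta/2$ to the score of $f^\circ$.

Fix a phase $m$ in which model $i$ is active, condition on $\mathcal G_{m-1}$, and consider its virtual run. For a visible block, set $\lambda_u=qDp_us_u$, and call $u$ a *hit* if $U_u\le\lambda_u$. Since $1/(Ds_u)\in[1/D,1]$, every hit satisfies
$$\xi_u\ge1/(Ds_u).\tag{4}$$

Let $\tau$ be the earliest closing time of a hit. Let $\sigma$ be the first round in which a stream outside model $i$, including the greedy stream, crosses the alarm threshold. Either time may be infinite. Call the phase *regular* if both of the following hold in its virtual run:

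- **(a)** The total load of the open blocks never exceeds $\iota^2$.
- **(b)** If $\tau<\infty$, some stream of model $i$ crosses the threshold by round $\tau$.

**Phases are regular with high probability.** A block of model $j$ has $\xi_u\in\{0\}\cup[1/D_j,1]$ and $\mathbb P(\xi_u\ge x)\le q_jp_u/x$. Integrating,
$$\mathbb E\xi_u\le q_jp_u(1+\log D_j).\tag{5}$$
Active models have $d_j\le r_j\le\sqrt T/\iota^3$, so $D_j\le T$.

By (1), $\sum_jd_j/r_j^2\le1$. An alarm of model $j$ in phase $m'$ raises $q_j$ by $1/N_j\le1/m'$. Hence $\sum_jq_j\le2+\log T$ at all times.

The total load in any round is thus a sum of independent $[0,1]$ variables, with mean at most $2(2+\log T)^2\le\iota^2/4$. By Chernoff's bound, (a) fails with probability at most $Te^{-\iota^2/2}$.

Now condition on all the variables $U_u$, and suppose that (a) holds and $\tau<\infty$. Take a hit $u$ that closes at $\tau$, and set
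$$\rho=\frac{\xi_u}{2\iota^2},\qquad\nu=\frac{2\rho B}\varepsilon,\qquad\mu=\rho B\,|e_u(f^*)|.$$
The rounds $t\in u$ enter its stream independently, with probabilities $\rho v_t(f_u)$. By (2), $\sum_{t\in u}v_t(f_u)\le2B/\varepsilon$, so these probabilities sum to at most $\nu$. The same bound gives
$$|e_u(f^*)-e_u(f^\circ)|\le\frac{2\zeta_\circ}\varepsilon\le\frac4{\iota^3\sqrt d}\le\frac1{2\sqrt D}.$$
Therefore $e_u(f^*)^2\ge s_u/4$, and by (4),
$$\frac{\mu^2}\nu=\frac{\rho B\varepsilon\,e_u(f^*)^2}2\ge\frac{B\varepsilon}{16\iota^2D}=100\iota.$$
Also $\mu\le2\nu$, so $\nu\ge25\iota$.

Let $n$ be the final length of the stream. Except with probability $5e^{-\iota/3}$, the following three bounds hold:

- By Chernoff's bound, $n\le2\nu$.
- The sum of $(f^*_t-g_t)(a_t)$ over the stream is at least $\mu-2\sqrt{\iota\nu}\ge8\sqrt{\iota\nu}$ in absolute value. This is Bernstein's inequality, with variance at most $4\nu$ and increments at most $2$.
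- The noise in the stream sums to at most $\sqrt{\iota n}$ in absolute value.

The residual sum then has absolute value at least $(8-\sqrt2)\sqrt{\iota\nu}>2\sqrt{\iota n}$, so (b) holds. Overall, the phase is irregular with probability at most $1/(2T^2)$.

**Other streams cannot react to the hits.** Let $H_m$ be the sum of $\lambda_u$ over the visible blocks that close in the *actual* phase. Let $J_m$ indicate that the phase ends with an alarm of model $i$. We claim that
$$\mathbb E\big[e^{H_m/2}\,2^{-J_m}\,\mathbf 1\{\text{regular}\}\,\big|\,\mathcal G_{m-1}\big]\le1.\tag{6}$$

Let $U$ collect the uniform variables of model $i$ in the virtual run, and let $U'$ collect those of the other models. For fixed $t\in[T]\cup\{\infty\}$, define
$$h(U,t)=2^{-\mathbf 1\{\tau<t\}}\exp\Big(\frac12\sum_{u\text{ visible, closing before }\min\{t,\tau\}}\lambda_u\Big).$$
A regular phase raises its alarm by round $\min\{\sigma,\tau\}$ whenever this time is finite, and no block closes in an alarm round. In such a phase, $\tau<\sigma$ also implies $J_m=1$. The integrand in (6) is therefore at most $h(U,\sigma)\mathbf 1\{\text{(a)}\}$.

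List the visible blocks that close before $t$, in order of closing. Give $u$ the factor $1/2$ if it is a hit, and $e^{\lambda_u/2}$ otherwise. These factors are independent. The mean of a factor is $1/2$ if $\lambda_u\ge1$. Otherwise it is
$$(1-\lambda_u)e^{\lambda_u/2}+\lambda_u/2\le(1-\lambda_u/2)^2e^{\lambda_u/2}+\lambda_u/2\le1.$$
The product of the factors, stopped at the first hit, is at least $h(U,t)$. Hence $\mathbb E_Uh(U,t)\le1$ for every fixed $t$.

Given any $(U,U')$ that satisfies (a), the rounds of the virtual run are independent. The probability that a given stream outside model $i$ receives a given round depends only on $U'$, and the law of that entry does not depend on $U$. So $\sigma$ has a conditional law $Q_{U'}$ that does not depend on $U$. Since $U$ and $U'$ are independent,
$$\mathbb E\big[h(U,\sigma)\mathbf 1\{\text{(a)}\}\big]\le\mathbb E_{U'}\sum_tQ_{U'}(t)\,\mathbb E_Uh(U,t)\le1.$$
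This proves (6).

**Summing over phases.** Assign the factor $1$ to phases that do not exist or in which model $i$ is inactive. By (6), the product of the integrands over any fixed range of consecutive phases has mean at most $1$. Apply Markov's inequality at level $2T^3$, with a union bound over at most $T^2$ ranges.

With probability at least $1-1/T$, all phases in which model $i$ is active are regular, and every range containing at most one alarm of model $i$ satisfies
$$\sum_mH_m\le2\log(4T^3)\le\iota.$$
The phases that begin with $k_i=k$ form such a range, and in them $q=(1+k)/N$. The visible blocks thus contribute at most
$$\sum_{k=0}^{T-1}\frac{\iota N}{(1+k)D}\le\frac{\iota(1+\log T)N}D\le\frac\beta2$$
to the score of $f^\circ$. ∎

### A.4. Proof of Lemma 3.7

A stream raises no alarm before its last entry. On $\mathcal E$, every stream with $n\ge1$ entries therefore satisfies
$$\sum_{t\text{ in the stream}}(g_t-f^*_t)(a_t)\le3\sqrt{\iota(n-1)}+2\le4\sqrt{\iota n}.\tag{7}$$
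For a block $u$ of model $j$, we have $4\sqrt{\iota n}\le2\varepsilon_jn+2\iota/\varepsilon_j$, and a nonempty stream requires $D_j\xi_u\ge1$. So, on $\mathcal E$, the sum in the lemma is at most $\sum_uC_u$, where
$$C_u=\sum_{t\text{ in the stream of }u}\big(\mathrm{gap}_t(a_t)+2\varepsilon_j\big)+\frac{2\iota D_j\xi_u}{\varepsilon_j}\ge0.$$

Condition on the history when $u$ opens, and on $\xi_u$. Each round of $u$ is selected with probability at most $\xi_uv_t(f_u)/(2\iota^2)$. By (2), the conditional mean of $C_u$ is at most
$$\frac{\xi_u}{2\iota^2}\cdot6B_j+\frac{2\iota D_j\xi_u}{\varepsilon_j}\le\frac{4\xi_uB_j}{\iota^2}.$$
The variable $U_u$ is drawn after $q_j$ and $p_u$ are set, so (5) bounds the conditional mean of $\xi_u$ by $\iota q_jp_u$. By Lemma 3.5, the blocks of model $j$ satisfy
$$\sum_uq_jp_u\le\frac{1+k_j}{N_j}\cdot3\iota^2N_j.$$
Hence $\mathbb E\sum_uC_u\le12\iota\sum_jB_j\,\mathbb E[1+k_j]$. The lemma follows because $B_j=25600\,\iota d_j\sqrt T/r_j$, and $\mathcal E^c$ contributes at most $4$. ∎

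### A.5. Proofs of Theorems 3.2 and 3.3

The regret of action $a$ in round $t$ equals $A_t(f^*)+\mathrm{gap}_t(a)+(g_t-f^*_t)(a)$, and is nonnegative. Charge the regret of $b_t$ in every round, and also the regret of $a_t$ in probe rounds. This gives
$$\mathcal R(T)\le2\,\mathbb E\sum_tA_t(f^*)_++\mathbb E\sum_t(g_t-f^*_t)(b_t)+\mathbb E\sum_{\text{probe rounds}}\big[\mathrm{gap}_t(a_t)+(g_t-f^*_t)(a_t)\big].$$
We bound the first two terms on $\mathcal E$ and the events of Lemmas 3.4 and 3.6. The complement of these events contributes $O(1)$.

*First term.* Model $i$ is always active, and $f^\circ$ has an open block in every round. Each batch multiplies the total weight by one plus its closed mass. So if $f^\circ$ closes $n$ blocks, Lemma 3.5 gives $2^n/|\mathcal F_i|\le e^{\iota^2N_i/2}$, and hence $n\le2\iota^2N_i$. It also has at most one unclosed block per batch. Therefore
$$\sum_tA_t(f^*)_+\le\sum_tc_t(f^\circ)+T(\varepsilon_i+\zeta_\circ)\le6\iota^2N_iB_i+T(\varepsilon_i+\zeta_\circ)=O(\iota^4r_i\sqrt T).$$

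*Second term.* The fair coin is tossed after $g_t$ and $b_t$ are determined. This term is thus twice the expected sum of $(g_t-f^*_t)(a_t)$ over the greedy streams. There are at most $N_i$ such streams, so (7) and Cauchy–Schwarz bound the term by $8\sqrt{\iota N_iT}+O(1)=O(\iota r_i\sqrt T)$.

*Third term.* We apply Lemma 3.7, and use $\sum_jd_j/r_j\le r_i$. Altogether,
$$\mathcal R(T)=O\Big(\iota^4r_i\sqrt T+\iota^2\sqrt T\;\mathbb E\sum_j\frac{k_jd_j}{r_j}\Big).\tag{8}$$

For Theorem 3.2, we have $\zeta_\circ=1/T$. Lemma 3.4 and $\sum_jk_j\le T$ give $\mathbb E\sum_jk_j\le\iota d_i+3$. Since $d_j\le r_j$ for all $j$, the theorem follows from (8).

For Theorem 3.3, copying the maps changes $\iota$ by at most a constant factor. The profile is feasible, because every entry is at least $d$ and
$$\sum_j\frac d{r_j}\le\frac{2Md}{\sqrt{2d(d+M)}}\le\sqrt{2d(d+M)}.$$
We may assume $\zeta\le1$. Let $i$ be the first copy of the accurate model with $r_i\ge\zeta\sqrt{dT}$. Then (8) applies, and $r_i\le\sqrt{2d(d+M)}+2\zeta\sqrt{dT}$.

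An alarm of model $j$ in phase $m$ requires $m\le N_j$, that is, $d/r_j\le\sqrt{\iota d/m}$. By Lemma 3.4,
$$\mathbb E\sum_j\frac{k_jd}{r_j}\le2\sqrt{\iota dN_i}+3=2\iota r_i+3.$$
Substituting into (8) completes the proof. ∎

## B. Proofs of Section 4

### B.1. Proof of Theorem 4.1

Fix $j$. Take the unit ball of $\mathbb R^{d_j}$ as the action set, let $\phi^j$ be the identity, and let the other maps vanish. Proposition C.2 gives $r_j\ge d_j/28$.

Next, let $i$ minimize $r_i$. For $j\ne i$, set $n_j=\max\{1,d_j-1\}$ and $\Delta_j=8r_j/\sqrt T\le1/4$. The actions are $0$ and the pairs $(j,l)$ with $j\ne i$ and $l\in[n_j]$. Define
$$f^0(0)=0,\qquad f^0(j,l)=-\Delta_j,\qquad f^{j,l}=f^0+2\Delta_j\mathbf 1_{(j,l)}.$$
Let $\phi^i=(f^0,0,\dots,0)$. For $j\ne i$, let $\phi^j=f^{j,1}$ if $d_j=1$, and otherwise let
$$\phi^j=\big(2f^0,\ \mathbf 1_{(j,1)}/\sqrt2,\ \dots,\ \mathbf 1_{(j,n_j)}/\sqrt2\big).$$
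Model $i$ is true for $f^0$, and model $j$ is true for each $f^{j,l}$. All features and parameters have norm at most $1$.

Let $Y$ count the plays of $(j,l)$. The assumed regret bounds and Markov's inequality give
$$\mathbb P_{j,l}(Y\le T/2)\le\frac{2r_j}{\Delta_j\sqrt T}=\frac14,\qquad\mathbb P_0(Y>T/2)\le\frac{2r_i}{\Delta_j\sqrt T}\le\frac14.$$
By Pinsker's inequality, $2\Delta_j^2\,\mathbb E_0Y=\mathrm{KL}(\mathbb P_0\|\mathbb P_{j,l})\ge1/2$. Summing the regret under $f^0$ over all these actions,
$$r_i\sqrt T\ge\sum_{j\ne i}\frac{n_j}{4\Delta_j}\ge\frac{\sqrt T}{64}\sum_{j\ne i}\frac{d_j}{r_j}.$$
Also $d_i/r_i\le28\le784r_i$. Hence $\sum_jd_j/r_j\le900r_i$, and $30r$ is feasible. ∎

### B.2. Proof of Theorem 4.2

The actions are pairs $(j,a)$, with $j\in[M]$ and $a$ in the unit ball of $\mathbb R^d$. A context is a tuple $x=(\mu^1,\dots,\mu^M)$ of vectors in $\mathbb R^d$. Let $\Pi(\mu)$ be the orthogonal projection onto $\mu^\perp$, and set
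$$\phi^i(x,(j,a))=\mathbf 1\{i=j\}\,\Pi(\mu^i)a.$$
Put $\gamma=dM/(1024T)$ and $z_t^i=\phi^i(x_t,a_t)$. The context in round $t$ is given by
$$\Sigma^i_t=\Big(\gamma^{-1}I+\sum_{s<t}z^i_s(z^i_s)^\top\Big)^{-1},\qquad\mu^i_t=\Sigma^i_t\sum_{s<t}z^i_sy_s.$$

Let $\mathbb P_0$ be the law of the history when $f^*=0$. Let $\mathbb P_i$ be its law when $f^*=\langle\phi^i,\theta\rangle$ and $\theta\sim\mathcal N(0,\gamma I)$. Under $\mathbb P_i$, the posterior of $\theta$ in round $t$ is $\mathcal N(\mu^i_t,\Sigma^i_t)$. Since $z^i_t\perp\mu^i_t$, the conditional law of $y_t$ is $\mathcal N(0,1+\omega_t)$, where $\omega_t=(z_t^i)^\top\Sigma^i_tz^i_t\le\gamma$. In particular, the agent's expected reward is zero.

Let $Y_i$ count the actions of the form $(i,a)$, and choose $i$ with $\mathbb E_0Y_i\le T/M$. The chain rule and the bound $\mathrm{KL}(\mathcal N(0,1)\|\mathcal N(0,1+\omega))\le\omega^2/4$ give
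$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{\gamma^2T}{4M}\le\frac1{4\cdot1024^2}.$$
By the inequalities of Markov and Pinsker, $\mathbb P_i(Y_i\le4T/M)\ge1/2$. So in each round, with probability at least $1/2$,
$$\operatorname{tr}\big[(\Sigma_t^i)^{-1}\big]\le d/\gamma+4T/M\le2d/\gamma.$$

Fix a history on which this holds, and take orthonormal vectors $e_1,\dots,e_{d-1}\perp\mu^i_t$. By Cauchy–Schwarz,
$$\sum_le_l^\top\Sigma^i_te_l\ge\sum_l\frac1{e_l^\top(\Sigma^i_t)^{-1}e_l}\ge\frac{(d-1)^2}{2d/\gamma}\ge\frac{\gamma d}8.$$
The best mean reward in the round is $\|\Pi(\mu^i_t)\theta\|$. By Jensen's inequality, its posterior mean is at least
$$\Big(\sum_l\big(\mathbb E|\langle e_l,\theta\rangle|\big)^2\Big)^{1/2}\ge\Big(\frac2\pi\cdot\frac{\gamma d}8\Big)^{1/2}\ge\frac{\sqrt{\gamma d}}4.$$
The Bayes regret is therefore at least $T\sqrt{\gamma d}/8$.

Parameters with $\|\theta\|>1$ contribute at most $2T\,\mathbb E\|\theta\|^2=2T\gamma d$. This is at most $T\sqrt{\gamma d}/16$, because $\sqrt{\gamma d}\le1/32$. Hence some $\theta$ with $\|\theta\|\le1$ has regret at least $T\sqrt{\gamma d}/16=d\sqrt{MT}/512$. ∎

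## C. Auxiliary Tools

**Lemma C.1.** *Let $Z\ge1$. For $k\in[n]$, let $\vartheta_k,z_k\in\mathbb R^p$ satisfy $\|\vartheta_k\|\le1$, $\|z_k\|\le Z$, $\langle\vartheta_k,z_k\rangle\ge1$, and $\sum_{l<k}\langle\vartheta_k,z_l\rangle^2\le1$. Then $n=O(p\log(2Z))$.*

*Proof.* Let $V_k=I+\sum_{l<k}z_lz_l^\top$. Since $\|\vartheta_k\|^2_{V_k}\le2$, Cauchy–Schwarz gives $\|z_k\|^2_{V_k^{-1}}\ge1/2$. Hence
$$(3/2)^n\le\prod_{k=1}^n\big(1+\|z_k\|^2_{V_k^{-1}}\big)=\det V_{n+1}\le(1+nZ^2/p)^p.$$
With $x=n/p$, this yields $(3/2)^x\le(1+x)Z^2$, so $x=O(\log(2Z))$. ∎

**Proposition C.2** (Lattimore & Szepesvári, 2020, Theorem 24.2). *Let $d\le2T$, let the action set be the unit ball of $\mathbb R^d$, and let the noise be standard Gaussian. For every algorithm, there is a parameter with $\|\theta\|^2=d^2/(48T)$ on which its regret is at least $d\sqrt T/(16\sqrt3)$.*
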